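\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{Estimation of the entropy of normal populations under arbitrary prior information on the means:\\ the residual degrees of freedom of a set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prior knowledge about the means of $k$ normal populations can help in estimating their common variance, and hence their entropy. For a linear constraint the help is counted in residual degrees of freedom. We find this count for an arbitrary constraint set $\Theta\subset\R^k$. It is a real number $\nu(\Theta)$, given by a least Fisher information. For fixed $\Theta$ and growing sample size, the minimax risk equals that of a chi-square statistic with $\nu(\Theta)+o(1)$ extra degrees of freedom. The same number serves for all bowl-shaped losses satisfying a mild regularity condition, and for fixed-width confidence intervals. We prove that $\nu(\Theta)\le k-\dim_A\Theta$, where $\dim_A$ is the Assouad dimension, with equality for convex sets and for small pieces of smooth manifolds. For a class of losses that includes Stein's loss, the corresponding risk bound holds at every sample size. We deduce that the best affine equivariant estimator is minimax if and only if $\Theta$ is not porous. Finally, we show that counting parameters can fail badly. The slippage model and the ordered model with one change point are two-dimensional, yet as $k\to\infty$ they use up asymptotically $\frac12(\ln k)^2$ and $\frac12(\ln\ln k)^2$ degrees of freedom.
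\end{abstract}

\section{Introduction}

Shannon's entropy is the usual measure of uncertainty in a random observation, and it has to be estimated in fields ranging from molecular science to reliability. For normal populations with a common variance $\sigma^2$ it is an affine function of $\ln\sigma$. The means are nuisance parameters. The question of this paper is how much is gained by knowing something about them.

Stein \cite{stein} discovered that the best affine equivariant estimator (BAEE) of a normal variance is inadmissible. Brewster and Zidek \cite{bz} and Kubokawa \cite{kubokawa} gave general methods of improving it, and Misra, Singh and Demchuk \cite{misra} obtained such improvements for the normal entropy; see Kourouklis \cite{kourouklis} for recent work. Mondal and Patra \cite{mp}, whose paper is our starting point, treated two populations with $\mu_1\le\mu_2$. They constructed estimators that dominate the BAEE. They also noted, from a sufficient condition of Marchand and Strawderman \cite{ms}, that the ordering leaves the minimax risk unchanged. The information $\mu_1=\mu_2$, in contrast, is worth exactly one degree of freedom.

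Hodges and Lehmann \cite{hl} proposed expressing such second order differences as numbers of observations. Levit \cite{levit} and Bickel \cite{bickel} connected second order minimax risks with priors of least Fisher information. For nonlinear constraints of low complexity, the results we know of concern rates. Comminges et al.\ \cite{ccnt} found the minimax rate for the variance under sparsity. Shen \cite{shen} found the rate, up to logarithms, for a known signal law of bounded covering entropy, and showed that the square of this entropy enters. The degrees of freedom of Meyer and Woodroofe \cite{mw} are a different notion: they belong to a fitting procedure and vary with the true mean. We know of no earlier determination of the number of degrees of freedom that a general constraint supplies.

Take independent samples of size $n\ge2$ from $N(\mu_i,\sigma^2)$, $i=1,\dots,k$, where $(\mu_1,\dots,\mu_k)$ lies in a known nonempty set $\Theta\subset\R^k$. The entropy of the system is $\frac k2\ln(2\pi e)+k\tau$ with $\tau=\ln\sigma$, so we estimate $\tau$, with loss $L(\delta-\tau)$. Sufficiency reduces the data to independent statistics
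\begin{equation}\label{model}
X=\theta+\sigma Z,\quad Z\sim N_k(0,I),\qquad S^2/\sigma^2\sim\chi^2_m ,
\end{equation}
where $m=k(n-1)$ and $\theta\in\sqrt n\,\Theta$. As $\sigma$ is unrestricted, similar sets give the same minimax risk. We therefore take $\theta\in\Theta$ in \eqref{model}, and allow any $m\ge1$. Write $R(\delta;\theta,\tau)$ for the risk, and put
\[
\mathcal R_m(\Theta)=\inf_\delta\sup_{\theta\in\Theta,\ \tau\in\R}R(\delta;\theta,\tau),\qquad
r(a)=\inf_{b\in\R}EL(\ln\chi_a+b)\quad(a>0).
\]
We use the following conditions on the loss.
\begin{enumerate}
\item[(C1)] $L$ is nonincreasing on $(-\infty,0]$, nondecreasing on $[0,\infty)$, and not identically zero on either half-line. It is continuous at $0$, with $L(0)=0$.
\item[(C2)] For some $C$ and some $c<m$, $L(t)\le Ce^{Ct}$ for $t\ge0$ and $L(t)\le Ce^{c|t|}$ for $t\le0$. The infimum defining $r(m)$ is attained, at $d_0$ say.
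\end{enumerate}
The BAEE is then $\delta_0=\ln S+d_0$, with constant risk $r(m)$. When $m\to\infty$ we let the loss $L=L_m$ depend on $m$, compute both $\mathcal R_m$ and $r(\cdot)$ with $L_m$, and assume:
\begin{enumerate}
\item[(C3)] Each $L_m$ satisfies (C1). With $\ep=(2m)^{-1/2}$ and some $c_m>0$, the functions $\ell_m(z)=L_m(\ep z)/c_m$ are bounded by a common $Ce^{C|z|}$ and converge almost everywhere to a function $\ell_\infty$ satisfying (C1).
\end{enumerate}
Condition (C3) holds for squared error $L_1(t)=t^2$, for the linex loss $L_2(t)=e^{a_1t}-a_1t-1$ with $a_1\ne0$, for $L_3(t)=(e^{2t}-1)^2$, and for every positive power of $|t|$.

In Section \ref{s2} we define $\nu(\Theta)$ and prove the main result: under (C3), for every fixed $\Theta$,
\[
\mathcal R_m(\Theta)=r\bigl(m+\nu(\Theta)+o(1)\bigr).
\]
Section \ref{s3} bounds $\nu(\Theta)$ by the Assouad codimension and gives finite sample versions of the bound. Section \ref{s4} characterizes the sets on which the BAEE is minimax. Section \ref{s5} treats confidence intervals. In Section \ref{s6} we approximate $k-\nu(\Theta)$ by a quantity from a problem with known variance, and evaluate it asymptotically in two examples. The longer proofs are in the Appendix.

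\section{Minimax estimation of $\tau$}\label{s2}

Let $\phi_u$ be the density of $N_k(0,uI)$, and let a dot denote $\partial/\partial t$. Let $\mathcal P$ be the convex set of probability measures on $\Theta\times\R$ that give mass $w_j(t)\,dt$ to $\{\theta_j\}\times dt$, for finitely many $\theta_j\in\Theta$ and nonnegative $w_j\in C_c^\infty(\R)$. Under a prior $\pi\in\mathcal P$, the pair $(X,\tau)$ has density
\[
f(x,t)=\sum_jw_j(t)\,\phi_{e^{2t}}(x-\theta_j).
\]

\begin{defn}
The \emph{residual degrees of freedom} of $\Theta$ are
\[
\nu(\Theta)=\frac12\inf_{\pi\in\mathcal P}I(\pi),\qquad I(\pi)=\iint_{f>0}\frac{\dot f^{\,2}}{f}\,dx\,dt .
\]
\end{defn}

This number is unchanged by similarities of $\R^k$. Put $N=|Z|^2-k$, and $A=w_j'(\tau)/w_j(\tau)$ on $\{\theta=\theta_j\}$. Then
\begin{equation}\label{score}
\zeta:=(\dot f/f)(X,\tau)=E[A+N\mid X,\tau],\qquad I(\pi)=E\zeta^2 .
\end{equation}
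This is finite, because $(w')^2\le2w\sup|w''|$ for every nonnegative $w\in C^2(\R)$. If $h(x,t)$ is continuously differentiable in $t$, and $h,\dot h$ grow at most polynomially in $x$, locally uniformly in $t$, then integration by parts gives
\begin{equation}\label{weak}
\iint(2\dot h-h^2)f=E[-2h\zeta-h^2]\le I(\pi).
\end{equation}
This is the variational description of Fisher information used by Huber \cite{huber}. We need a converse in which one function $h$ serves for all priors.

Let $\mathcal H_K$ consist of the Borel functions $h(x,t)$, differentiable in $t$, such that $|h|\le K$, $|\dot h|\le K$ and $\dot h$ is $K$-Lipschitz in $t$. Let $\mathcal H=\bigcup_K\mathcal H_K$.

\begin{lemma}\label{dual}
For every nonempty $\Theta\subset\R^k$,
\[
2\nu(\Theta)=\sup_{h\in\mathcal H}\ \inf_{\theta\in\Theta,\ \tau\in\R}E_{\theta,\tau}\bigl[2\dot h(X,\tau)-h(X,\tau)^2\bigr].
\]
\end{lemma}
\noindent\textit{Proof.} See the Appendix.

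\medskip
We next derive two expressions for the gain over $\delta_0$, under (C1) and (C2). Fix $\ep,c>0$ and put $\ell(z)=L(\ep z)/c$. The Stieltjes measure $d\ell$ is positive on $(0,\infty)$ and negative on $(-\infty,0)$. Let $W=(\delta_0-\tau)/\ep$ have density $p$ and distribution function $F$, and put $\Gamma(b)=E\ell(W+b)$. Then
\[
\Gamma'(b)=\int p(z-b)\,d\ell(z),\qquad \Gamma'(0)=0 .
\]
Since $p$ is strictly log-concave, $p(z+y)/p(y)$ decreases in $y$ for $z>0$ and increases for $z<0$. Hence $\Gamma'(b)/p(-b)$ is strictly increasing, and $\Gamma'(b)$ has the sign of $b$. For any random variable $V$ without atoms and with $E\ell(V)<\infty$,
\begin{equation}\label{layer}
E\ell(W)-E\ell(V)=\int\{P(V\le z)-F(z)\}\,d\ell(z).
\end{equation}

For $h\in\mathcal H$ with $\ep^2\sup|\dot h|<1$, define the estimator $\delta_h$ as the unique root of
\begin{equation}\label{est}
\delta+\ep^2h(X,\delta)=\delta_0 .
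\end{equation}
We have $\delta_h\le\tau+\ep z$ exactly when $W\le z+\ep h(X,\tau+\ep z)$. So \eqref{layer} gives
\begin{equation}\label{gain}
r(m)-R(\delta_h;\theta,\tau)=c\,E_{\theta,\tau}\int\bigl\{F\bigl(z+\ep h(X,\tau+\ep z)\bigr)-F(z)\bigr\}\,d\ell(z).
\end{equation}

For a bound in the other direction we regard an estimator as a family of tests, following Ziv and Zakai \cite{zz}. Given $\pi\in\mathcal P$ and $(x,t)$, put
\[
D(y)=\int f(x,t-\ep z)\,p(z+y)\,d\ell(z)=f(x,t)\Gamma'(-y)+\mathcal E(y),
\]
where $\mathcal E(y)=\int\{f(x,t-\ep z)-f(x,t)\}\,p(z+y)\,d\ell(z)$. With $D_\pm=\max(\pm D,0)$, let
\[
\Delta(x,t)=\int_0^\infty D_+(y)\,dy+\int_{-\infty}^0D_-(y)\,dy .
\]

\begin{lemma}\label{test}
Under (C1) and (C2), $r(m)-\mathcal R_m(\Theta)\le c\iint\Delta(x,t)\,dx\,dt$ for every $\pi\in\mathcal P$.
\end{lemma}
\begin{proof}
Write an estimator of bounded risk as $\delta(X,\delta_0)$. Under $\pi$, the variable $V=(\delta-\tau)/\ep$ has no atoms, since $\tau$ has a posterior density. In \eqref{layer} substitute $t=\tau+\ep z$ and $\delta_0=t+\ep y$. By Fubini's theorem, which applies because both Bayes risks are finite,
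\[
r(m)-\int R(\delta;\cdot)\,d\pi=c\iiint\bigl[1\{\delta(x,t+\ep y)\le t\}-1\{y\le0\}\bigr]D(y)\,dy\,dx\,dt .
\]
The bracket lies in $[0,1]$ for $y>0$ and in $[-1,0]$ for $y\le0$.
\end{proof}

\begin{lemma}\label{expand}
Assume (C3) and take $\ep=(2m)^{-1/2}$. There is $\kappa>0$, depending only on $\ell_\infty$, such that the following hold as $m\to\infty$, with $\gamma_m=\kappa c_m\ep^2$.
\begin{enumerate}
\item[(i)] For each real $a$, \ $r(m)-r(m+a)=\gamma_m\{a+o(1)\}$.
\item[(ii)] For each $h\in\mathcal H$, \ $r(m)-R(\delta_h;\theta,\tau)=\gamma_m\{\frac12E_{\theta,\tau}[2\dot h-h^2]+o(1)\}$ uniformly in $(\theta,\tau)$.
\item[(iii)] For each $\pi\in\mathcal P$, \ $r(m)-\mathcal R_m(\Theta)\le\gamma_m\{\frac12I(\pi)+o(1)\}$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof.} See the Appendix.

\begin{theorem}\label{main}
Fix any nonempty $\Theta\subset\R^k$ and $\eta>0$, and assume (C3). For all sufficiently large $m$,
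\[
r\bigl(m+\nu(\Theta)+\eta\bigr)<\mathcal R_m(\Theta)\le\sup_{\theta\in\Theta,\ \tau\in\R}R(\delta_h;\theta,\tau)<r\bigl(m+\nu(\Theta)-\eta\bigr).
\]
Here $\delta_h$ is given by \eqref{est} with $\ep^2=1/(2m)$, and $h\in\mathcal H$ depends on $\Theta$ and $\eta$ but not on $m$ or the loss.
\end{theorem}
\begin{proof}
Choose $\pi$ with $\frac12I(\pi)<\nu(\Theta)+\eta$. By Lemma \ref{dual}, choose $h$ with $\frac12\inf E_{\theta,\tau}[2\dot h-h^2]>\nu(\Theta)-\eta$. Now compare parts (iii) and (ii) of Lemma \ref{expand} with part (i).
\end{proof}

\begin{example}
Under $L_1$ we have $r(a)=\frac14\psi_1(a/2)$, where $\psi_1$ is the trigamma function. Thus
\[
\mathcal R_m(\Theta)=\frac14\psi_1\Bigl(\frac m2\Bigr)-\frac{\nu(\Theta)}{2m^2}+o(m^{-2}).
\]
Under $L_2$ we get $\mathcal R_m(\Theta)=r(m)-a_1^2\,\nu(\Theta)/(4m^2)+o(m^{-2})$.
\end{example}

\section{Degrees of freedom and dimension}\label{s3}

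For $Q\ge1$, let $M(Q)$ be the largest size of a subset of $\Theta$ whose nonzero distances all lie in $[s,Qs]$ for some $s>0$. The Assouad dimension of $\Theta$ is
\[
\dim_A\Theta=\limsup_{Q\to\infty}\frac{\ln M(Q)}{\ln Q}\in[0,k];
\]
see \cite{luuk}. We show that each unit of this dimension costs at least one degree of freedom.

Let $G$ be a finitely supported probability measure on $\Theta$, and put $G_u=G*\phi_u$. With $\theta\sim G$ and $\sigma^2=u=e^{2t}$, define
\[
J(u)=u\int\frac{|\nabla G_u|^2}{G_u}=E\bigl|E(Z\mid X)\bigr|^2\in[0,k],\qquad
\mathcal I_G(t)=E\bigl[E(N\mid X)^2\bigr].
\]
Thus $J$ is the scaled Fisher information in $X$ about location, and $\mathcal I_G$ is the Fisher information about $\tau$. By \eqref{score}, a product prior satisfies
\begin{equation}\label{product}
I(G\otimes w)=\int\frac{(w')^2}{w}+\int w(t)\,\mathcal I_G(t)\,dt .
\end{equation}

The key inequality bounds the information about scale by the information about location at smaller scales. Differentiating the Kullback--Leibler divergence along two diffusions is a standard device; see \cite{brs}. The point here is the time change, chosen so that equality holds when $G$ is a point mass.

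\begin{lemma}\label{kl}
For $0<\rho<1$ and $u=e^{2t}$,
\begin{align}
\KL(G_{\rho u}\|G_u)&\le\int_0^1\frac{(1-\rho)^2y}{2\{1-(1-\rho)y\}}\;J\bigl(uy\{1-(1-\rho)y\}\bigr)\,dy,\label{kl1}\\
\mathcal I_G(t)&\le\int_0^14y\,J(uy)\,dy.\label{kl2}
\end{align}
The weights multiplying $J$ have total masses $\frac12(\rho-1-\ln\rho)$ and $2$.
\end{lemma}
\begin{proof}
For $0<s\le u$ let $v=v(s)=s-(1-\rho)s^2/u$, so that $v(u)=\rho u$. As $s\to0$ we have $v/s\to1$, and so $\KL(G_v\|G_s)\le\KL(\phi_v\|\phi_s)\to0$.

Put $\mathbf a=\nabla\ln G_v$ and $\mathbf b=\nabla\ln(G_v/G_s)$. Both grow at most linearly in $x$. The heat equation and integration by parts give
\begin{align*}
\frac d{ds}\KL(G_v\|G_s)&=-\frac{v'}2\int G_v\,\mathbf a\cdot\mathbf b+\frac12\int G_v\,\mathbf b\cdot(\mathbf a-\mathbf b)\\
&=\frac12\int G_v\bigl\{(1-v')\,\mathbf a\cdot\mathbf b-|\mathbf b|^2\bigr\}\ \le\ \frac{(1-v')^2}{8v}J(v).
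\end{align*}
Integrating, with $s=uy$, yields \eqref{kl1}. As $\rho\to1$, the left side of \eqref{kl1} is $\frac18(1-\rho)^2\{\mathcal I_G(t)+o(1)\}$, which gives \eqref{kl2}.
\end{proof}

\begin{theorem}\label{dim}
For every nonempty $\Theta\subset\R^k$, \ $\nu(\Theta)\le k-\dim_A\Theta$.
\end{theorem}
\begin{proof}
Let $d=\dim_A\Theta$. Choose $T_i\to\infty$ and subsets of $\Theta$ of size $M_i$, with nonzero distances in $[e^{t_i},e^{t_i+T_i}]$, such that $\ln M_i/T_i\to d$. At stage $i$, let $G$ be uniform on the $i$th subset, and let $\langle\cdot\rangle_i$ denote the average over $t\in[t_i,t_i+T_i]$.

We pass from $J$ to dimension through entropy, as in Wu and Verd\'u \cite{wv}. By de Bruijn's identity, the entropy $H(t)$ of $G_{e^{2t}}$ satisfies $H'(t)=J(e^{2t})$. At $t=t_i$, separation bounds this density by $Ce^{-kt_i}/M_i$. At $t=t_i+T_i$, its covariance matrix is at most $2e^{2t}I$. Therefore
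\[
H(t_i)\ge kt_i+\ln M_i-C,\qquad H(t_i+T_i)\le k(t_i+T_i)+C,
\]
with constants depending only on $k$. Since $0\le J\le k$, a fixed shift of $t$ changes the average of $J$ by $O(1/T_i)$. Hence $\limsup_i\langle J(ye^{2t})\rangle_i\le k-d$ for each $y>0$. Lemma \ref{kl} and the reverse Fatou lemma now give
\begin{equation}\label{avg}
\begin{split}
\limsup_i\,\bigl\langle\KL(G_{\rho e^{2t}}\|G_{e^{2t}})\bigr\rangle_i&\le\tfrac12(k-d)(\rho-1-\ln\rho),\\
\limsup_i\,\langle\mathcal I_G\rangle_i&\le2(k-d).
\end{split}
\end{equation}
Take a density $w_0\in C_c^\infty(0,1)$ with $w_0\le1+\eta$, and use $w(t)=w_0((t-t_i)/T_i)/T_i$ in \eqref{product}. The first term is $O(T_i^{-2})$, so $\nu(\Theta)\le(1+\eta)(k-d)$. Let $\eta\to0$.
\end{proof}

The bound is attained in the regular cases, where it becomes the familiar rule of subtracting the number of parameters.

\begin{theorem}\label{equal}
\begin{enumerate}
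\item[(i)] If $\Theta$ is convex of dimension $d$, then $\nu(\Theta)=k-d$.
\item[(ii)] In a $d$-dimensional $C^2$ submanifold of $\R^k$, with $1\le d<k$, every sufficiently small neighbourhood $\Theta$ of a given point has $\nu(\Theta)=k-d$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See the Appendix.

\subsection{Bounds for every sample size}

\begin{theorem}\label{finite}
Let $m\ge1$ and let $\Theta\subset\R^k$ be nonempty.
\begin{enumerate}
\item[(i)] Suppose $L(t)=\Psi(e^{2t})$, where $\Psi(1)=\Psi'(1)=0$ and $\Psi''$ is completely monotone on $(0,\infty)$ and not zero. Then
\[
\mathcal R_m(\Theta)\ge r(m+k-\dim_A\Theta).
\]
\item[(ii)] Under $L_3$, \ $\mathcal R_m(\Theta)\ge r(m+\nu(\Theta))=2/(m+\nu(\Theta)+2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\delta$ have bounded risk, and put $Y=e^{2(\delta-\tau)}$.

(i) Keep the notation of the proof of Theorem \ref{dim}, and let $a=(m+k-d)/2$. Let $P_t$ be the law of $(X,S)$ when $\theta\sim G$ and $\tau=t$. Since $\Psi$ grows at least linearly, $E_tY$ is bounded in $t$ and $i$. Pass to a subsequence along which $\langle E_tY\rangle_i\to\bar y$.

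Let $b>0$, $0<\rho<1$ and $t'=t+\frac12\ln\rho$. A change of measure and Jensen's inequality give
\[
\ln E_te^{-bY}\ge-b\rho\,E_{t'}Y-\KL(P_{t'}\|P_t).
\]
The statistic $S$ contributes $\frac m2(\rho-1-\ln\rho)$ to the divergence. Averaging over $t$, and using \eqref{avg} and the concavity of the logarithm, we get
\[
\liminf_i\,\ln\langle E_te^{-bY}\rangle_i\ge-b\rho\bar y-a(\rho-1-\ln\rho).
\]
Let $\rho\to a/(a+b\bar y)$. With $Y_*=\bar y\,\chi^2_{2a}/(2a)$, this yields
\begin{equation}\label{laplace}
\liminf_i\,\langle E_te^{-bY}\rangle_i\ge(1+b\bar y/a)^{-a}=Ee^{-bY_*}.
\end{equation}

By Bernstein's theorem, $\Psi$ is a positive mixture over $b\ge0$ of the functions $\Psi_b\ge0$ determined by $\Psi_b''(y)=e^{-by}$ and $\Psi_b(1)=\Psi_b'(1)=0$. For $b>0$, $\Psi_b(y)$ is $e^{-by}/b^2$ plus an affine function. So \eqref{laplace} gives $\liminf_i\langle E_t\Psi_b(Y)\rangle_i\ge E\Psi_b(Y_*)$. This extends to $b=0$, because $\Psi_b\uparrow\Psi_0$ as $b\downarrow0$. By Fatou's lemma, the maximum risk of $\delta$ is at least $E\Psi(Y_*)$.

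If $\bar y>0$, then $E\Psi(Y_*)\ge r(2a)$ by definition. If $\bar y=0$, the bound is $\Psi(0+)$, which must then be finite. In that case $\Psi(y)\le C(1+y^2)$, so $\Psi(0+)=\lim_{s\to0}E\Psi(s\chi^2_{2a})\ge r(2a)$.

(ii) We use the van Trees argument \cite{gl}. Under $\pi\in\mathcal P$, the $t$-score of the joint density of $(X,S,\tau)$ is $\zeta+S^2/\sigma^2-m$. It has mean zero and variance $I(\pi)+2m$. Integration by parts shows that its covariance with $Y$ is $2EY$. Therefore
\[
E(Y-1)^2\ge\frac{4(EY)^2}{I(\pi)+2m}+(EY-1)^2\ge\frac{2}{m+\frac12I(\pi)+2}.\qedhere
\]
\end{proof}

\begin{example}
Part (i) covers $L_3$, and $L_2$ with $2\le a_1\le4$. For Stein's loss, $a_1=2$, it reads $\mathcal R_m(\Theta)\ge\ln a-\psi(a)$, where $a=(m+k-\dim_A\Theta)/2$ and $\psi$ is the digamma function. For convex $\Theta$ the bound is attained by pooling $S^2$ with the squared distance from $X$ to the affine hull of $\Theta$.
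\end{example}

\section{Minimaxity of the BAEE}\label{s4}

A set $\Theta$ is \emph{porous} if, for some $c_*\in(0,1)$, every ball in $\R^k$ of any radius $s>0$ contains a ball of radius $c_*s$ disjoint from $\Theta$. By Luukkainen \cite[Theorem 5.2]{luuk}, $\Theta$ is porous if and only if $\dim_A\Theta<k$. For restrictions on the means, the next result replaces the sufficient condition used in \cite{mp,ms} by a necessary and sufficient one.

\begin{theorem}\label{porous}
Fix $m\ge1$ and a loss satisfying (C1) and (C2). For nonempty $\Theta\subset\R^k$ the following are equivalent:
(a) $\delta_0$ is minimax on $\Theta$; (b) $\nu(\Theta)=0$; (c) $\Theta$ is not porous.
\end{theorem}
\begin{proof}
Take $\ep=c=1$. Luukkainen's theorem and Theorem \ref{dim} show that (c) implies (b).

Assume (b), and take priors with $I(\pi)\to0$. For $y>0$ we have $D_+(y)\le|\mathcal E(y)|$. Also $\iint|f(x,t-z)-f(x,t)|\le|z|\iint|\dot f|\le|z|\sqrt{I(\pi)}$. Thus
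\[
\iint D_+(y)\,dx\,dt\le\min\Bigl\{\sqrt{I(\pi)}\int|z|\,p(z+y)\,|dL(z)|,\ \int_{z>0}p(z+y)\,dL(z)\Bigr\}.
\]
The first bound tends to zero, and the second is integrable over $y>0$. The case $y<0$ is the same. By dominated convergence $\iint\Delta\to0$, and Lemma \ref{test} gives (a).

Finally, let $\Theta$ be porous, and put $h(x,t)=e^t/\{e^t+\dist(x,\Theta)\}$. By \eqref{gain}, (C2) and $\int p\,dL=0$, as $\lambda\downarrow0$,
\[
r(m)-R(\delta_{\lambda h};\theta,\tau)=\lambda E\int\{h(X,\tau+z)-h(X,\tau)\}\,p(z)\,dL(z)+O(\lambda^2)
\]
uniformly in $(\theta,\tau)$. The inner integral is a nonnegative function of $\dist(X,\Theta)/\sigma$, continuous and positive on $(0,\infty)$. For $\theta\in\Theta$, the ball of radius $\sigma$ about $\theta$ contains a ball of radius $c_*\sigma/2$ on which $c_*/2\le\dist(\cdot,\Theta)/\sigma\le1$. The probability that $X$ falls in it is bounded below. Hence $\delta_{\lambda h}$ has maximum risk less than $r(m)$ for small $\lambda$, and (a) fails.
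\end{proof}

\begin{example}
A set with an interior point, such as $\{\mu_1\le\dots\le\mu_k\}$, is not porous. Neither is the spiral $\{(u\cos u,u\sin u):u\ge0\}$, so the word ``small'' cannot be dropped from Theorem \ref{equal}(ii). Finite unions of proper subspaces are porous, and on them the BAEE is not minimax.
\end{example}

\begin{example}
The number $\nu(\Theta)$ need not be an integer. Let $k=1$ and $\Theta=\{0,1\}$. This set is porous, so $\nu(\Theta)>0$. For $G$ uniform, $\mathcal I_G(t)<2$ for all $t$, because $N$ is not a function of $X$. Take $w(t)=w_0(t/T)/T$ with $w_0(0)>0$. Then \eqref{product} is at most $2+C/T^2-c/T$ for some $c>0$ and all large $T$. Hence $0<\nu(\Theta)<1$.
\end{example}

\section{Confidence interval estimation}\label{s5}

Fix $0<\alpha<1$. Let $\lambda(a)$ be the length of the shortest interval containing $\ln\chi_a$ with probability $1-\alpha$. Thus $\lambda(m)$ is the length of the shortest pivotal interval for $\tau$ based on $S$.

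\begin{theorem}
Fix a nonempty $\Theta\subset\R^k$ and a real number $a$. If $a<\nu(\Theta)$, then for all large $m$ there is a confidence interval for $\tau$ of constant length $\lambda(m+a)$ with coverage at least $1-\alpha$ throughout $\Theta\times\R$. If $a>\nu(\Theta)$, then for all large $m$ there is none.
\end{theorem}
\begin{proof}
The risk of $\delta$ under $L_m(t)=1\{|t|>\lambda(m+a)/2\}$ is the noncoverage probability of the interval centred at $\delta$. By asymptotic normality, $\sqrt{2m}\,\lambda(m+a)$ tends to twice the upper $\alpha/2$ point of $N(0,1)$. So (C3) holds with $c_m=1$. Since $r(m+a)=\alpha$, Theorem \ref{main} gives both claims.
\end{proof}

\section{Computation of the degrees of freedom}\label{s6}

Consider the problem of estimating the noise energy $|Z|^2$ from $X$ when $\sigma$ is known. Put
\[
V_G(t)=E\Var(|Z|^2\mid X)=2k-\mathcal I_G(t),\qquad\mathcal V(\Theta)=\sup_{G,\,t}V_G(t),
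\]
where $G$ ranges over the finitely supported probability measures on $\Theta$. When $\mathcal V(\Theta)$ is large, it determines the degrees of freedom used up by the model to first order, whatever the value of $k$.

\begin{theorem}\label{energy}
There is an absolute constant $C$ such that, for all $k$ and all nonempty $\Theta\subset\R^k$,
\[
\bigl|k-\nu(\Theta)-\tfrac12\mathcal V(\Theta)\bigr|\le C\{1+\mathcal V(\Theta)\}^{3/4}.
\]
\end{theorem}
\noindent\textit{Proof.} See the Appendix.

\medskip
We apply this to two kinds of prior information involving order. In the \emph{slippage model} $\Theta_1$, all means are equal, except that one unidentified mean may be larger. In the \emph{ordered change point model} $\Theta_2$, we have $\mu_1=\dots=\mu_j\le\mu_{j+1}=\dots=\mu_k$ for some unknown $j$. Each is a finite union of half-planes $\{a\mathbf 1+bu_j:a\in\R,\ b\ge0\}$, where $u_j$ is the indicator vector of $\{j\}$ or of $\{j+1,\dots,k\}$. So each has Assouad dimension two.

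\begin{theorem}\label{ex}
As $k\to\infty$,
\[
k-\nu(\Theta_1)\sim\tfrac12(\ln k)^2,\qquad k-\nu(\Theta_2)\sim\tfrac12(\ln\ln k)^2 .
\]
\end{theorem}
\begin{proof}
Put $l_k=\ln k$ for $\Theta_1$ and $l_k=\ln\ln k$ for $\Theta_2$. By Theorem \ref{energy} it suffices to show that $\sqrt{\mathcal V}\sim l_k$. Both sets are cones, so we take $\sigma=1$.

\emph{Upper bound.} Let $\theta$ lie in the $i$th half-plane, and let $P_{ij}$ be the projection onto the span of $\mathbf1,u_i,u_j$. Then
\[
0\le|Z|^2-\dist^2(X,\Theta)\le\max_j|P_{ij}Z|^2=|P_{ii}Z|^2+\max_{j\ne i}\xi_{ij}^2,
\]
where $|P_{ii}Z|^2\sim\chi^2_2$ and each $\xi_{ij}$ is standard normal. Estimate $|Z|^2$ by $\dist^2(X,\Theta)+b$, with $b>0$. This shows that
\begin{equation}\label{ub}
\sqrt{\mathcal V}\le b+\sqrt8+\max_i\bigl\|(\max_{j\ne i}\xi_{ij}^2-2b)_+\bigr\|_2 .
\end{equation}
For $\Theta_1$ we have $P(\max_j\xi_{ij}^2>y)\le2ke^{-y/2}$. So the last term is bounded when $b=\ln k$.

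For $\Theta_2$, the $\xi_{ij}$ are standardized cumulative sum statistics within the segments $\{1,\dots,i\}$ and $\{i+1,\dots,k\}$. In a segment of length $l$ they have the joint law of $\mathbb B(v)/\sqrt v$ at the points $v=j/(l-j)\in[1/k,k]$, where $\mathbb B$ is Brownian motion. Fix $\gamma>1$ and cover $[1/k,k]$ by $O(\ln k)$ intervals $[v,\gamma v]$. The maximal inequality for $\mathbb B$ gives $P(\max_j\xi_{ij}^2>y)\le C_\gamma(\ln k)e^{-y/(2\gamma)}$. So the last term of \eqref{ub} is bounded when $b=\gamma\ln\ln k$. Letting $\gamma\downarrow1$, we get $\sqrt{\mathcal V}\le\{1+o(1)\}l_k$ in both cases.

\emph{Lower bound.} Each set contains unit vectors $v_1,\dots,v_M$ with
\[
\ln M\sim l_k,\qquad l_k\max_{i\ne j}|v_i\cdot v_j|\to0 .
\]
For $\Theta_1$ take the coordinate vectors. For $\Theta_2$ let $g=\lceil\ln k\rceil$, and centre and normalize those $u_j$ whose index $j<k$ is a power of $g$. The inner product for indices $i<j$ is $[i(k-j)/\{j(k-i)\}]^{1/2}\le g^{-1/2}$.

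Fix $0<\eta<1$ and let $\beta^2=2(1-\eta)\ln M$. Let $G$ give mass $\frac12$ to $0$ and mass $1/(2M)$ to each $\beta v_j$. We use the truncated second moment method of signal detection \cite{is}. Under $\theta=0$, the variables
\[
Y_j=e^{\beta v_j\cdot X-\beta^2/2}\,1\{v_j\cdot X\le\beta+\sqrt\beta\}
\]
satisfy $EY_j\to1$, $EY_j^2\le e^{\beta^2/2+\beta^{3/2}}=o(M)$, and $EY_iY_j\le e^{\beta^2v_i\cdot v_j}=1+o(1)$ for $i\ne j$. So their average tends to $1$ in $L^2$. The likelihood ratio of $\{\theta\ne0\}$ to $\{\theta=0\}$ is at least this average and has mean one. It therefore tends to $1$ in $L^1$, and $E\Var(1\{\theta\ne0\}\mid X)\to\frac14$. Since
\[
|Z|^2=|X|^2-\beta^21\{\theta\ne0\}-2\theta\cdot Z,
\]
the triangle inequality gives $\sqrt{\mathcal V}\ge\{\frac12-o(1)\}\beta^2-2\beta=\{1-\eta-o(1)\}l_k$. Let $\eta\to0$.
\end{proof}

\section{Concluding remarks}

For the minimax estimation of the entropy in large samples, any fixed prior information on the means is worth a definite number $\nu(\Theta)$ of degrees of freedom. This number is the same for all losses satisfying (C3) and for fixed-width intervals. It never exceeds the Assouad codimension of $\Theta$, and it is positive exactly when $\Theta$ is porous. It concerns the maximum risk, so $\nu(\Theta)=0$ is compatible with pointwise improvements such as those of \cite{mp}.

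The results have three limitations. Theorem \ref{main} keeps $k$ and $\Theta$ fixed, so Theorem \ref{ex} describes an iterated limit, although Theorem \ref{finite}(ii) shows that under $L_3$ at least that many degrees of freedom are lost at every sample size. The function $h$ in Theorem \ref{main} is not explicit in general. Finally, under squared error loss we have proved the sharp dimension bound only asymptotically; we do not know whether Theorem \ref{finite}(i) holds for that loss.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent\textbf{Adding noise.} Two of the proofs use the following construction. Let $q$ be the density proportional to $\exp[-1/\{(u-1)(2-u)\}]$ on $(1,2)$, and put $q_s(u)=q(u/s)/s$ for $0<s\le1$. Let $(\theta,\tau)\sim\pi\in\mathcal P$. Take $U\sim q_s$ and $\xi\sim N_k(0,I)$, independent of each other and of $(\theta,\tau,Z)$. Put
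\[
\tilde\tau=\tau+U,\qquad\tilde X=X+(e^{2\tilde\tau}-e^{2\tau})^{1/2}\xi=\theta+e^{\tilde\tau}\tilde Z,\qquad\tilde N=|\tilde Z|^2-k .
\]
Here $\tilde Z=e^{-U}Z+(1-e^{-2U})^{1/2}\xi$ is standard normal and independent of $(\theta,\tau,U)$. The law $\tilde\pi$ of $(\theta,\tilde\tau)$ has weights $w_j*q_s$, so it belongs to $\mathcal P$. Let $B=q_s'(U)/q_s(U)$, which has all moments and satisfies $\|B\|_2=C/s$. The score \eqref{score} of $\tilde\pi$ is
\begin{equation}\label{A1}
\tilde\zeta=E[B+\tilde N\mid\tilde X,\tilde\tau].
\end{equation}
Gaussian conditioning gives
\begin{equation}\label{A2}
E[\,|\xi|^2-k\mid\theta,\tau,U,\tilde Z\,]=(1-e^{-2U})\tilde N,\qquad E[\tilde N\mid\theta,\tau,U,Z]=e^{-2U}N .
\end{equation}

\medskip
\noindent\textbf{Proof of Lemma \ref{dual}.} Put $\Phi(h,\pi)=\iint(2\dot h-h^2)f=-\iint(2h\dot f+h^2f)$. For $h\in\mathcal H$, the expectation $E_{\theta,\tau}[2\dot h-h^2]$ is continuous in $\tau$, so its infimum equals $\inf_\pi\Phi(h,\pi)$. By \eqref{weak} this is at most $2\nu(\Theta)$.

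Up to null sets, $\mathcal H_K$ is the set of elements of $L^\infty(\R^{k+1})$ whose distributional $t$-derivatives of orders $0,1,2$ are bounded by $K$. It is convex and weak-$*$ compact. The function $\Phi$ is concave and weak-$*$ upper semicontinuous in $h$, and affine in $\pi$ on the convex set $\mathcal P$. Under these conditions Fan's minimax theorem \cite{fan} gives
\[
\max_{h\in\mathcal H_K}\inf_\pi\Phi(h,\pi)=\inf_\pi\max_{h\in\mathcal H_K}\Phi(h,\pi).
\]
It therefore suffices to find, for each $\pi$, a nearly optimal $h\in\mathcal H_K$ with $K$ independent of $\pi$.

Add noise to $\pi$. By \eqref{A1}, $E\tilde\zeta^4\le C_{s,k}$ uniformly in $\pi$. Let $g(\tilde X,\tilde\tau)=-\max\{-T,\min(\tilde\zeta,T)\}$. Then
\[
-Eg\tilde\zeta\ge\|g\|_2^2\ge I(\tilde\pi)-C_{s,k}/T^2\ge2\nu(\Theta)-C_{s,k}/T^2 .
\]
Define
\[
h(x,t)=\iint g(y,v)\,q_s(v-t)\,\phi_{e^{2v}-e^{2t}}(y-x)\,dy\,dv ,
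\]
so that $h(X,\tau)=E[g\mid X,\tau]$ and $Eh^2\le\|g\|_2^2$. The first two $t$-derivatives of the kernel have finite $L^1$ norms, because $v-t\in[s,2s]$. By translation and scaling, these norms do not depend on $(x,t)$. Thus $h\in\mathcal H_K$ with $K=K(s,T,k)$.

Differentiating the kernel, and then using \eqref{A2} and \eqref{A1}, we obtain
\begin{align*}
E\dot h&=-E\Bigl[g\Bigl(B+\frac{|\xi|^2-k}{e^{2U}-1}\Bigr)\Bigr]=-E\bigl[g(B+e^{-2U}\tilde N)\bigr]\\
&=-Eg\tilde\zeta+E\bigl[g(1-e^{-2U})\tilde N\bigr]\ \ge\ \|g\|_2^2-4s\sqrt{2k}\,\|g\|_2 .
\end{align*}
Hence $\max_{0\le\lambda\le1}\Phi(\lambda h,\pi)\ge(\|g\|_2-4s\sqrt{2k})_+^2$. Given $\eta>0$, choose $s$ small and then $T$ large. The right side then exceeds $2\nu(\Theta)-\eta$ for every $\pi$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{expand}.} The density of $\ep^{-1}\ln(\chi_m/\sqrt m)$ is proportional to $e^{-u_m(z)}$, where
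\[
u_m(z)=(e^{2\ep z}-1-2\ep z)/(4\ep^2).
\]
The functions $u_m$ are convex, tend to $z^2/2$, and satisfy $u_m'=z+2\ep u_m$. It follows that this density converges to the standard normal density $\varphi$, with all derivatives, uniformly even after multiplication by any fixed $e^{C|z|}$. By (C3), integrals of these functions against $|d\ell_m|$ stay bounded. Their integrals against $d\ell_m$ converge, by integration by parts.

The function $b\mapsto\int\ell_\infty(z)\varphi(z-b)\,dz$ has derivative $\varphi(b)\int e^{bz-z^2/2}\,d\ell_\infty(z)$. The last integral increases strictly from $-\infty$ to $\infty$. So the derivative has a single zero $b_0$, where the second derivative is
\[
\kappa=\int z\,\varphi(z-b_0)\,d\ell_\infty(z)>0 .
\]
For large $m$ the corresponding function has a critical point tending to $b_0$. By the log-concavity argument of Section \ref{s2}, this point is its global minimum. So (C2) holds for large $m$.

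Use the notation of Section \ref{s2} with $c=c_m$ and $\ell=\ell_m$. Then $p\to\varphi(\cdot-b_0)$ in the sense above. Consequently, for some $c_0>0$ and all large $m$,
\begin{equation}\label{A3}
\int p\,d\ell=0,\quad\int zp\,d\ell\to\kappa,\quad-\int p'\,d\ell=\Gamma''(0)\to\kappa,\quad\frac{\Gamma'(b)}b\ge c_0\ \ (0<|b|\le1).
\end{equation}

(i) The density of $\ep^{-1}\ln(\chi_{m+a}/\sqrt{m+a})$ is proportional to $e^{-(1+\beta)u_m}$, where $\beta=a/m=2a\ep^2$. Thus $r(m+a)/c_m$ is the infimum over $b$ of
\[
\Gamma(b,\beta)=\int\ell(z)\,p(z-b)^{1+\beta}\,dz\Big/\int p^{1+\beta}.
\]
Near $(0,0)$ its derivatives up to order three are bounded uniformly in large $m$. By \eqref{A3} it has a critical point $b=O(\beta)$, which is again the global minimum. Moreover
\[
\partial_\beta\Gamma(0,0)=\operatorname{Cov}\bigl(\ell(W),\ln p(W)\bigr)\to-\frac12\int\ell_\infty(z)\varphi''(z-b_0)\,dz=-\frac\kappa2 .
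\]
So the minimum is $\Gamma(0,0)-\kappa a\ep^2+o(\ep^2)$.

(ii) Insert $h(X,\tau+\ep z)=h+\ep z\dot h+O(\ep^2z^2)$ in \eqref{gain}, and expand $F$ to second order. Uniformly in $(X,\tau)$, the inner integral equals
\[
\ep h\int p\,d\ell+\ep^2\dot h\int zp\,d\ell+\frac{\ep^2h^2}2\int p'\,d\ell+O(\ep^3).
\]
Now use \eqref{A3}.

(iii) By Lemma \ref{test} it is enough to prove that $\ep^{-2}\iint\Delta\to\kappa I(\pi)/2$. Let $\omega$ be the measure equal to $(1-F)\,d\ell$ on $(0,\infty)$ and to $F\,|d\ell|$ on $(-\infty,0)$. Each of its absolute moments is bounded for large $m$. Discarding the part of $D$ of the opposite sign gives
\begin{equation}\label{A4}
\Delta(x,t)\le\int f(x,t-\ep z)\,\omega(dz).
\end{equation}
Let all $w_j$ vanish outside $[-t_0,t_0]$. By \eqref{A4}, the region $|t|>t_0+1$ contributes at most $\omega\{|z|\ge1/\ep\}=o(\ep^2)$ to $\iint\Delta$.

\emph{Domination.} Put $\Lambda(x)^2=\sup_t|\ddot f(x,t)|$, an integrable function of $x$. Write $f$ for $f(x,t)$. Since $\dot f^2\le2f\Lambda^2$,
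\begin{equation}\label{A5}
|f(x,t-\ep z)-f|\le\sqrt{2f}\,\Lambda\ep|z|+\tfrac12\Lambda^2\ep^2z^2 .
\end{equation}
Let $C_1$ be a large constant. If $f\le C_1\Lambda^2\ep^2$, then \eqref{A4} and \eqref{A5} give $\Delta\le C\Lambda^2\ep^2$. If $f>C_1\Lambda^2\ep^2$, then
\[
e_0:=\sup_{|y|\le1}|\mathcal E(y)|\le C\sqrt f\,\Lambda\ep<c_0f .
\]
By \eqref{A3}, $D(y)\le e_0-c_0fy$ on $[0,1]$, and in particular $D(1)<0$. Log-concavity makes $D(y)/p(y)$ nonincreasing, so $D<0$ on $[1,\infty)$ as well. The same reasoning applies for $y<0$. Thus only $|y|\le e_0/(c_0f)$ contributes to $\Delta$, and $\Delta\le e_0^2/(c_0f)\le C\Lambda^2\ep^2$ in this case too.

\emph{Pointwise limit.} If $f>0$, the second case applies for large $m$, so only $y=O(\ep)$ contributes. By \eqref{A3}, $D(\ep y)/\ep\to-\kappa(fy+\dot f)$ locally uniformly in $y$. Hence $\Delta/\ep^2\to\kappa\dot f^2/(2f)$. If $t$ is a nonisolated zero of $f(x,\cdot)$, then $\dot f=\ddot f=0$ there, and \eqref{A4} gives $\Delta=O(\ep^3)$. For each $x$ the isolated zeros are countable. Dominated convergence on $|t|\le t_0+1$ completes the proof. \qed

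\medskip
\noindent\textbf{Proof of Theorem \ref{equal}.} In both cases $\dim_A\Theta\ge d$, so $\nu(\Theta)\le k-d$ by Theorem \ref{dim}. By \eqref{weak} it remains to find $h$ with $E_{\theta,\tau}[2\dot h-h^2]\ge2(k-d)$ on $\Theta\times\R$. For a set $\mathcal M\supset\Theta$ put
\[
h_0(x,t)=k-d-e^{-2t}\dist^2(x,\mathcal M).
\]

(i) Let $\mathcal M$ be the affine hull of $\Theta$. Then $\dist^2(X,\mathcal M)/\sigma^2\sim\chi^2_{k-d}$, so $E[2\dot h_0-h_0^2]=2(k-d)$.

(ii) Write the manifold locally as a graph over its tangent plane, rescale, and apply a smooth cutoff. We may then suppose that $\Theta\subset\{(u,g(u)):|u|\le1\}$, where $g:\R^d\to\R^{k-d}$ has first and second derivatives bounded by an arbitrarily small $\eta$. Let $\mathcal M$ be the whole graph of $g$. Write $x=(x_1,x_2)\in\R^d\times\R^{k-d}$ and $a=\min(\sigma,1)$. Constants below depend only on $k$.

Let $P$ be the projection onto the normal space of $\mathcal M$ at $\theta$, and let $s=|X-\theta|$. The points nearest to $X$ in $\mathcal M$ and in its tangent plane at $\theta$ lie within $2s$ of $\theta$. There the two surfaces differ by at most $4\eta\min(s^2,s)$. Therefore
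\[
\bigl|\sigma^{-2}\dist^2(X,\mathcal M)-|PZ|^2\bigr|\le8\eta a(|Z|^2+|Z|^3),
\]
and $E[2\dot h_0-h_0^2]\ge2(k-d)-C\eta a$.

To recover the deficit, put $h_1(x,t)=e^t/(1+e^t+|x_1|)$. At $t=\tau$ we have $0<h_1\le a$ and $\dot h_1=h_1(1-h_1)>0$. When $1\le|Z_1|\le2$,
\[
1+|X_1|\ge\max(1,\sigma),\qquad1+\sigma+|X_1|\le5\max(1,\sigma),
\]
so $\dot h_1\ge a/25$. Hence $E\dot h_1\ge c_1a$ for some $c_1\in(0,1)$. Also $h_1$ is independent of $Z_2$, and $\bigl||PZ|^2-|Z_2|^2\bigr|\le C\eta|Z|^2$. Thus $|Eh_0h_1|\le C\eta a$. For $h=h_0+c_1h_1$ we get
\[
E[2\dot h-h^2]\ge2(k-d)+c_1^2a-C\eta a\ge2(k-d)
\]
once $\eta$ is small enough. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{energy}.} Write $\mathcal V=\mathcal V(\Theta)$. Add noise to $\pi\in\mathcal P$, and put
\[
\tilde Q=E[\tilde N\mid\tilde X,\tilde\tau],\qquad Q=E[e^{2U}\tilde Q\mid X,\tau].
\]
Conditioning on $\tilde\tau$ shows that $E(\tilde N-\tilde Q)^2\le\mathcal V$. Since $\tilde Q$ is a function of $(X,\tau,U,\xi)$, \eqref{A2} gives
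\begin{equation}\label{A6}
N-Q=E\bigl[e^{2U}(\tilde N-\tilde Q)\mid\theta,\tau,Z\bigr].
\end{equation}
Hence $E(N-Q)^2\le e^{8s}\mathcal V$. By \eqref{score}, $EAN=0$ and $EN^2=2k$,
\[
I(\pi)\ge2E\zeta Q-EQ^2=2k-E(N-Q)^2-2E[A(N-Q)].
\]
Let $b_j(v)=E[\tilde N-\tilde Q\mid\theta=\theta_j,\tilde\tau=v]$. By \eqref{A6} and integration by parts in $t$,
\[
E[A(N-Q)]=\sum_j\iint w_j'(t)\,q_s(v-t)e^{2(v-t)}\,b_j(v)\,dt\,dv=E\bigl[(B+2)e^{2U}(\tilde N-\tilde Q)\bigr].
\]
This is at most $C\sqrt{\mathcal V}/s$ in absolute value, with $C$ an absolute constant. As $\pi$ is arbitrary,
\begin{equation}\label{A7}
2\{k-\nu(\Theta)\}\le e^{8s}\mathcal V+C\sqrt{\mathcal V}/s .
\end{equation}

For the converse, \eqref{A6} also holds when $\theta\sim G$ and $\tau=t$, $U=u$ are constants. It then gives $V_G(t)\le e^{4u}V_G(t+u)$. Using $w=q_s(\cdot-t)$ in \eqref{product}, we obtain $2\nu(\Theta)\le C/s^2+2k-e^{-8s}V_G(t)$. Taking the supremum over $G$ and $t$,
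\begin{equation}\label{A8}
2\{k-\nu(\Theta)\}\ge e^{-8s}\mathcal V-C/s^2 .
\end{equation}
Put $s=(1+\mathcal V)^{-1/4}$ in \eqref{A7} and \eqref{A8}. \qed

\end{document}
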